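# A Sharp Radius Threshold for the Subspace Trust Region Method on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wen and Yuan proved that their limited memory subspace trust region method drives the gradient to zero on convex functions that are bounded below and have bounded Hessian. We ask whether it also minimizes such functions when the radius is reset to $\Delta(k+1)^{-\beta}$ at iteration $k$. It does for $1/2\le\beta\le1$. For each $0\le\beta<1/2$ and each memory $m\ge3$, we construct a smooth convex function of three variables, with bounded Hessian and an attained minimum, on which the method with their implemented model fails. Every trial step is accepted and the gradients tend to zero, but the values stay arbitrarily far above the minimum. The threshold is unchanged if the objective itself is minimized in the subspace. That example works for every $m\ge1$ and uses $m+3$ variables.

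**Keywords:** subspace method, trust region radius, limited memory BFGS, convex optimization, counterexample

## 1 Introduction

We study the problem
$$\min_{x\in R^n}f(x),\tag{1.1}$$
where $f$ is convex and twice continuously differentiable, with $\|\nabla^2f(x)\|\le M$ for all $x$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

The method of Wang, Wen and Yuan [1] minimizes an L-BFGS model over a trust region in the span of $g_k$ and the last $m$ pairs $(s_i,y_i)$. Their convergence theorem gives $g_k\to0$ when $f$ is bounded below. It does not assume bounded level sets, and without that assumption a sequence with vanishing gradients need not be minimizing [2]. So it is not clear whether their conclusion can be improved to $f(x_k)\to\inf f$.

Their implementation suggests that it might be. It resets the radius to a constant at each iteration, which prevents a fast escape to infinity. We show that this is not enough, and we find how fast the radius must shrink. Among the rules $\Delta(k+1)^{-\beta}$ with $0\le\beta\le1$, and for $m\ge3$, minimization is guaranteed exactly when $\beta\ge1/2$. The paper [1] also proposes solving the subspace problem more accurately. We show that even exact solution leaves the threshold at $1/2$.

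For full BFGS with line searches, Powell [3] proved convergence of the values, and Ding, Jin, Yang and Zhou [4] recently obtained a rate. Both results need a boundedness condition on the level set. The BFGS counterexamples of Dai [5], Mascarenhas [6] and Diao [7] are nonconvex, while those of Asl and Overton [8] and Xie [9] are nonsmooth. Bolte and Pauwels [10] gave smooth convex functions on which the iterates of several other methods do not converge. Kuruzov, Dorofeev and Gasnikov [11] showed that certain exact subspace methods are not accelerated on strongly convex functions. In our examples the objective is smooth and convex, the steps are bounded, and the limiting value is wrong.

As in [5; 6], we prescribe the run first and fit a function to it afterwards. The fitting uses the convex interpolation inequality of [12; 13]. The main new ingredient is a controllable 12-cycle of the planar BFGS iteration whose gradients all lie in an open half-plane. We place this cycle across a slowly bending valley. The trust region pushes the iterates along the valley, and the cycle keeps them from descending across it.

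## 2 The Algorithm

Let $A_k$ have the columns $-g_k/\|g_k\|$, $s_i/\|s_i\|$ and $y_i/\|y_i\|$ for $\max(0,k-m)\le i<k$, and let $\mathbf L(A_k)$ be its range. Put $B_0=\gamma_0I$. For $k\ge1$, obtain $B_k$ from $\gamma_kI$, where $\gamma_k=s_{k-1}^Ty_{k-1}/\|s_{k-1}\|^2$, by applying
$$\mathcal U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}$$
to the stored pairs, oldest first. If $s_i^Ty_i=0$, we skip that update, keep the previous $\gamma$ and omit any zero column. This never happens in our examples.

The subproblem is
$$\min\ \phi_k(z)=g_k^TA_kz+\tfrac12z^TA_k^TB_kA_kz\qquad\text{s.t. }\|z\|\le\Delta_k.\tag{2.1}$$
This is the first of the two models in [1], and the one used in its experiments.

**Algorithm 2.1.** Subspace trust region method with radius reset

*Step 0:* Choose $x_0$, $m\ge1$, $\Delta>0$, $\gamma_0>0$, $\beta\ge0$, $0<\bar\rho<1$ and $c_1>1$. Set $k=0$.

*Step 1:* Stop if $g_k=0$. Otherwise set $\Delta_k=\bar\Delta_k:=\Delta(k+1)^{-\beta}$.

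*Step 2:* Find a solution $z_k$ of (2.1), and put $\rho_k=\big(f(x_k)-f(x_k+A_kz_k)\big)/(-\phi_k(z_k))$.

*Step 3:* If $\rho_k<\bar\rho$, divide $\Delta_k$ by $c_1$ and return to Step 2.

*Step 4:* Set $x_{k+1}=x_k+A_kz_k$, increase $k$ by one and return to Step 1.

The choice $\beta=0$ is the radius reset of [1, Section 4]. In the *exact variant*, Steps 2 and 3 are replaced by the minimization of $f(x_k+A_kz)$ over $\|z\|\le\bar\Delta_k$.

We shall use the identity
$$x^T\mathcal U(B,s,y)x=\min_t\,(x+ts)^TB(x+ts)+\frac{(y^Tx)^2}{s^Ty}.$$
It has three immediate consequences. In the first two, $B=ww^T+C$ with $C\succeq0$.

**(B1)** If $w^Ts\ne0$, the update gives $yy^T/s^Ty+C'$, where $C'\succeq0$ and $\|C'\|\le(1+\|w\|\|s\|/|w^Ts|)^2\|C\|$.

**(B2)** If $w^Ts=0$, it gives $ww^T+yy^T/s^Ty+C'$, where $0\preceq C'\preceq C$.

**(B3)** Call consecutive pairs $(s,y),(s',y')$ *conjugate* if $y^Ts'=0$. Then $s,s'$ are independent, and so are $y,y'$. In $R^3$ the two updates turn $B\succ0$ into
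$$\frac{yy^T}{s^Ty}+\frac{y'y'^T}{s'^Ty'}+\frac{\mathbf n\mathbf n^T}{\mathbf n^TB^{-1}\mathbf n},\qquad\mathbf n=s\times s'.\tag{2.2}$$
In $R^2$ the last term is absent, so the result does not depend on $B$.

## 3 Convergence

The positive side of the threshold follows from a standard argument. Throughout, $c$ denotes a positive constant that may change from line to line.

**Theorem 3.1.** *Let $f$ be as in (1.1) and let $1/2\le\beta\le1$. Then Algorithm 2.1 and its exact variant either stop at a minimizer or give $f(x_k)\to\inf f$.*

*Proof.* Convexity gives $\|y_i\|^2\le Ms_i^Ty_i$, so $\|B_k\|\le M':=\max(\gamma_0,M)+mM$. Using only the first column of $A_k$,
$$-\phi_k(z_k)\ge\tfrac12\|g_k\|\min(\Delta_k,\|g_k\|/M').$$
The actual reduction is at least $-\phi_k(z_k)-\frac12M(2m+1)\Delta_k^2$. Hence every radius below $c\|g_k\|$ is accepted, and
$$f(x_k)-f(x_{k+1})\ge c\|g_k\|\min(\bar\Delta_k,\|g_k\|).\tag{3.1}$$
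The exact variant satisfies (3.1) by comparison with a step along $-g_k$.

Suppose that $f(x_k)\ge f(\bar x)+\delta$ for all $k$, for some $\bar x$ and $\delta>0$. Then $\|g_k\|\ge\delta/\|x_k-\bar x\|$. The denominator is $O(k^{1-\beta})$ if $\beta<1$ and $O(\log k)$ if $\beta=1$. So the right side of (3.1) is at least $c/(k\log k)$ for large $k$. Its sum diverges, which is a contradiction. $\square$

For $\beta>1$ the iterates travel a bounded distance, so minimization cannot be guaranteed. Our main results cover the remaining range.

**Theorem 3.2.** *Let $m\ge3$ and $0\le\beta<1/2$, and let $\Delta,\gamma_0,\bar\rho,c_1$ be any values allowed in Step 0. There are $x_0\in R^3$ and $M>0$ such that, for every sufficiently large $\Gamma$, some convex $f\in C^\infty(R^3)$ with $\|\nabla^2f\|\le M$ has the following property. Algorithm 2.1 accepts the first trial step of every iteration, and*
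$$g_k\to0,\qquad f(x_k)\downarrow0,\qquad\min f=-\Gamma.\tag{3.2}$$

Since $\bar\rho$ may be arbitrarily close to 1, the same run arises from the adaptive radius rule of [1] when it starts at $\bar\Delta_0$ and all radii are truncated at $\bar\Delta_k$.

**Theorem 3.3.** *Let $m\ge1$, $0\le\beta<1/2$ and $\Delta>0$. There are $x_0\in R^{m+3}$ and $M>0$ such that, for every sufficiently large $\Gamma$, the exact variant satisfies (3.2) on some convex $C^\infty$ function with $\|\nabla^2f\|\le M$. Moreover, $x_{k+1}$ is the unique minimizer of $f$ on the whole of $x_k+\mathbf L(A_k)$.*

These theorems are proved in Sections 5 and 6. For data $(x_k,f_k,g_k)$, define
$$G_{jk}=f_k-f_j-g_j^T(x_k-x_j).$$
Then
$$G_{ik}=G_{ij}+G_{jk}+(g_j-g_i)^T(x_k-x_j).\tag{3.3}$$

**Lemma 3.4.** *Let $f_k\to0$ and $g_k\to0$. Assume that*

*(i) $G_{jk}>0$ and $G_{jk}\ge\|g_j-g_k\|^2/M$ for $j\ne k$;*

*(ii) $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$, where $g_j^Td<0$ for all $j$;*

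*(iii) $G_{jk}\to\infty$ as $j\to\infty$, for one $k$ and hence for every $k$.*

*Then for every sufficiently large $\Gamma$ there is a convex $C^\infty$ function with $\|\nabla^2f\|\le M$, $\min f=-\Gamma$, $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $\nabla^2f(x_k)\succ0$.*

*Proof.* Put $\tilde x_k=x_k-g_k/M$ and $\tilde f_k=f_k-\|g_k\|^2/(2M)$, and take $\Gamma>\sup_k(-\tilde f_k)$. The shifted data have gaps $G_{jk}-\|g_j-g_k\|^2/(2M)\ge G_{jk}/2$. Define
$$\varphi_j(x)=\tilde f_j+g_j^T(x-\tilde x_j)+\eta_j\Big(\sqrt{1+\|x-\tilde x_j\|^2}-1\Big).$$
By (ii), $G_{jk}/\|x_k\|\to-g_j^Td>0$ as $k\to\infty$. So we can choose $0<\eta_j<-g_j^Td$ such that $\varphi_j(\tilde x_k)\le\tilde f_k-G_{jk}/4$ for all $k$. The $\varphi_j$ are uniformly Lipschitz, and by (iii) they tend to $-\infty$ locally uniformly.

By (i)–(iii), we can choose $\varepsilon_j\in(0,1)$ smaller than $\tilde f_j+\Gamma$ and smaller than $\frac1{12}\inf_{k\ne j}\min(G_{jk},G_{kj})$. Let $\xi_j$ be independent random variables with a smooth even density supported in $[-1,1]$, and put
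$$\tilde f(x)=\mathbb E\max\Big\{-\Gamma,\ \max_j\big(\varphi_j(x)+\varepsilon_j\xi_j\big)\Big\}.$$
This function is convex. Locally it is a mollified maximum of finitely many $\varphi_j$, so it is $C^\infty$. It equals $\varphi_k$ near $\tilde x_k$. Each $\varphi_j$ decreases at least linearly along $d$, so $\tilde f(td)=-\Gamma$ for large $t$.

Now take $f(x)=\min_{x'}\{\tilde f(x')+\frac M2\|x-x'\|^2\}$. The minimizer $x'$ solves $x=x'+\nabla\tilde f(x')/M$, so it depends smoothly on $x$ and equals $\tilde x_k$ at $x_k$. We have $\nabla f(x)=\nabla\tilde f(x')$ and $\nabla^2f(x)=H(I+H/M)^{-1}$, where $H=\nabla^2\tilde f(x')$. All the claims follow. $\square$

## 4 A Cycle of the BFGS Iteration

Consider triples $(P_k,Q_k,C_k)$, consisting of a point, a nonzero gradient and a positive definite matrix in $R^2$, that satisfy
$$D_k:=P_{k+1}-P_k=-C_k^{-1}Q_k,\qquad C_{k+1}=\mathcal U(C_k,D_k,Y_k).$$
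Here $Y_k=Q_{k+1}-Q_k$, and we require $\tau_k:=Y_k^TD_k>0$.

Put $e_k=-Q_k^TD_k$ and $h_k=1/\det C_k$, and let $\wedge$ denote the determinant of two vectors. The determinant formula for the BFGS update and the secant equation give
$$h_{k+1}=\frac{h_ke_k}{\tau_k},\qquad Y_k^TD_{k+1}=-Q_{k+1}^TD_k,\qquad D_k\wedge D_{k+1}=h_{k+1}\,Q_k\wedge Q_{k+1}.\tag{4.1}$$
These equations determine $D_{k+1}$. Also, any $Q_k,D_k,h_k$ with $e_k,h_k>0$ determine a unique $C_k\succ0$.

Call step $k$ *exact* if $Q_{k+1}^TD_k=0$. By (4.1), this means that pairs $k$ and $k+1$ are conjugate. Call the sequence *admissible* if all steps in
$$\mathcal E=\{k:\ k\equiv0,1,2,4\pmod6\}$$
are exact. Let $\nu=(0,1)$.

**Lemma 4.1.** *There are an admissible sequence of period 12 with $e_0=1$, and 12-periodic numbers $\psi_k\in[0,2/5]$, such that*

*(a) $\nu^TQ_k>0$ for all $k$;*

*(b) $\psi_k>\psi_j+Q_j^T(P_k-P_j)$ whenever $j\not\equiv k\pmod{12}$;*

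*(c) with the initial triple fixed, the map from admissible choices of $Q_1,\dots,Q_{12}$ to $(P_{12},Q_{12},C_{12})$ has surjective derivative at this sequence.*

*Proof.* Write $Q_k=a_k(\theta_k,1)$, $D_k=l_k(1,-\vartheta_k)$ and $P_k=(U_k,V_k)$. An exact step has $\theta_{k+1}=\vartheta_k$. For such a step, (4.1) gives $h_{k+1}=h_k$ and
$$\vartheta_{k+1}=\theta_{k+1}+\frac{a_k(\theta_{k+1}-\theta_k)}{a_{k+1}-a_k},\qquad l_kl_{k+1}=h_ka_{k+1}(a_{k+1}-a_k).\tag{4.2}$$
If instead $Q_{k+1}=rQ_k$ with $r=\mu/(1+\mu)$, then $D_{k+1}=\mu D_k$ and $h_{k+1}=(1+\mu)h_k$.

*Six steps.* For parameters $\delta,\mu,a>0$, take the following data.

| $k$ | $a_k$ | $\theta_k-\theta_0$ | $l_k$ | $\vartheta_k$ |
|---|---|---|---|---|
| 0 | $1$ | $0$ | $1$ | $\theta_1$ |
| 1 | $(1+\delta)/\delta$ | $1$ | $(1+\delta)Z$ | $\theta_2$ |
| 2 | $(1+\delta)^2/\delta$ | $1+\delta$ | $\delta(1+\delta)^2$ | $\theta_3$ |
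| 3 | $a$ | $2+\delta$ | $-aZ/\omega$ | $\theta_5$ |
| 4 | $ra$ | $2+\delta$ | $-\mu aZ/\omega$ | $\theta_5$ |
| 5 | $1/4$ | $2+\delta-\omega$ | $-\delta^2\omega^2/(4\chi)$ | $\theta_5-\chi$ |

Here
$$\omega=\frac{a_2}{a_2-a},\qquad\chi=\frac{4\omega ra}{1-4ra},\qquad\phi=\frac{\mu\chi}4,\qquad Z=\frac{\omega^2(1+\phi)}{\chi(\phi+\chi)},$$
$$h_0=\delta^2Z,\qquad2\theta_0=\phi+\chi+\omega-2-\delta.$$
Row 4 follows from row 3 by the rule for $Q_4=rQ_3$. Every other row after the first follows from its predecessor by (4.2).

*Closing the cycle.* Let $J=\mathrm{diag}(-1,1)$ and choose $Q_6=JQ_0$. Since $\theta_0+\theta_5=\phi+\chi$, we have $e_5=\delta^2\omega^2/16$ and $Q_6^TD_5=\mu e_5$. Hence $h_6=h_0$.

With $D_6=JD_0$, the third equation of (4.1) is the definition of $Z$. The second becomes
$$4(1+\phi+\chi)+\mu\delta^2\omega^2=16.\tag{4.3}$$
Set $V_0=0$ and
$$2U_0=-\sum_{k=0}^5l_k=Z\big((1+\mu)a/\omega-1-\delta\big)-1-l_2-l_5.\tag{4.4}$$
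Pairing $\sum_{k=0}^5D_k$ with $(\theta_5,1)$ shows that $P_6=JP_0$ exactly when
$$2U_0\theta_5=(\omega-1)(1+l_1)+\omega l_2-\delta+\delta^2\omega^2/4.\tag{4.5}$$

Substitute $\mu=X/\delta^2$ and $a=X'/\mu$, and multiply (4.5) by $\delta^2$. Equations (4.3) and (4.5) then extend smoothly to $\delta=0$, where they read
$$4(1+X')+X=16,\qquad\frac{X(1+X')^2(X'-1)}{8X'^2}=0.$$
The root $(X,X')=(8,1)$ is nonsingular, so there is a nearby solution for every small $\delta>0$. For this solution, triple 6 is the reflection of triple 0 by $J$. Continuing by reflection gives period 12, and (a) holds.

As $\delta\to0$, we have
$$Z\sim\mu/2\sim4\delta^{-2},\qquad\omega=1+O(\delta^3),\qquad l_3\to-\tfrac12,\qquad l_5\to-\tfrac12.$$
By (4.5), $0<U_0=O(\delta)$. Then (4.4) gives $(1+\mu)a=1+\delta+1/\mu+o(1/\mu)$. Since $\phi=(1+\mu)ar^2\omega/(1-4ra)$, it follows that $\phi=1+\delta+3/\mu+o(1/\mu)$. With $\chi\sim4/\mu$, this yields $2\theta_0\sim7/\mu$. Also $P_5=JP_0-D_5\to(1/2,-1/2)$. Therefore
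$$\theta_k>0\quad\text{and}\quad U_k>0\qquad(0\le k\le5).\tag{4.6}$$

*Proof of (b).* The data above give these lower bounds for $\liminf_{\delta\to0}Q_j^T(P_j-P_k)$.

| $j\backslash k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| 0 | – | 1 | $\infty$ | $\infty$ | $\infty$ | 1/2 |
| 1 | 0 | – | $\infty$ | $\infty$ | $\infty$ | 1/2 |
| 2 | 1 | 0 | – | 1 | 1 | 3/2 |
| 3 | 1/2 | 1/2 | 0 | – | 0 | 1/2 |
| 4 | 1/2 | 1/2 | 0 | 0 | – | 1/2 |
| 5 | 0 | 0 | 0 | 0 | 0 | – |

Entry $(0,5)$ uses the limit of $P_5$. Entry $(1,5)$ uses $Q_1^T(P_1-P_5)=Q_1^TD_5+2a_1\theta_1U_0$. The others are sums of the terms $Q_j^TD_i=a_jl_i(\theta_j-\vartheta_i)$.

Take
$$(\psi_0,\dots,\psi_5)=\big(0.4,\ 0.3,\ 0.2,\ 0.1+\tfrac{1+r}2e_3,\ 0.1,\ 0\big),\qquad\psi_{k+6}=\psi_k.$$
Since $e_3\to0$, the table proves (b) for $0\le j,k\le5$ and small $\delta$, except when $\{j,k\}=\{3,4\}$. That case is the inequality $re_3<\frac{1+r}2e_3<e_3$. Replacing $P_k$ by $JP_k$ increases the margin in (b) by $2a_j\theta_jU_k$, which is positive by (4.6). This also covers $k=j+6$, and symmetry gives the remaining cases.

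*Proof of (c).* The transformations
$$(P,Q,C)\mapsto(TP+b,\ \lambda T^{-T}Q,\ \lambda T^{-T}CT^{-1}),\qquad\det T\neq0,\quad\lambda>0,$$
preserve admissibility and act transitively on triples. If a variation of $Q_k$ changes triple $k$ by such a transformation, we may apply the same transformation to all later triples. So it suffices to show that the generators arising in this way span the seven-dimensional Lie algebra.

Suppose that step $k-1$ is exact, and replace $Q_k$ by $(1+t)Q_k$. The derivative of $C_k$ is $(Q_kY_{k-1}^T+Y_{k-1}Q_k^T)/\tau_{k-1}$. This variation is generated by $\dot\lambda=2$ together with the affine vector field
$$\mathcal X_k(P)=\big(I-D_{k-1}Q_k^T/\tau_{k-1}\big)(P-P_k).$$
For $k=1,2,3$, put $\iota_k=a_{k-1}(\theta_k-\theta_{k-1})/a_k$ and $\varpi_k=\theta_kU_k+V_k$. Then
$$\iota_k\mathcal X_k(U,V)=\big((\iota_k-\theta_k)U,\ (\iota_k+\theta_k)V-\theta_k\varpi_k-\iota_kV_k\big)+\big(\varpi_k-\iota_kU_k-V,\ \theta_k^2U\big).$$
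The field $\iota_k\mathcal X_{k+6}$ is the same with the second summand negated. Hence these six fields are independent provided that
$$\det\big[\iota_k,\ \theta_k,\ \theta_k\varpi_k+\iota_k(V_k-V_3)\big]_{k=1}^3\ne0,\qquad\det\big[1,\ \theta_k^2,\ \varpi_k-\iota_kU_k\big]_{k=1}^3\ne0.$$

We have $\iota_1=\iota_2\asymp\delta$ and $\iota_3\asymp\delta^{-3}$.

- In the first matrix, the entries of the last column are $\asymp\delta^{-1}$, $O(1)$ and $O(\delta^{-2})$. One term of the determinant has order $\delta^{-4}$, and the others are $O(\delta^{-3})$.
- In the second, they are $O(1)$, $O(\delta^{-1})$ and $\asymp-\delta^{-5}$. The last of these has cofactor $\theta_2^2-\theta_1^2\asymp\delta$, so it dominates.

Both determinants are therefore nonzero for small $\delta$. These six generators preserve $\det C$. Varying $Q_4$ along $D_3$ changes $\det C_4$ by (4.1), which supplies the seventh. $\square$

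## 5 The Example for Model Steps

We now prove Theorem 3.2. We first choose the gradients, assuming that every first trial step is accepted. We then assign function values and verify acceptance.

Write $R^3=R\times R^2$, and call the two parts of a vector *axial* and *transversal*. Fix the cycle of Lemma 4.1 and put $\epsilon=(1/2-\beta)/3$. We shall choose a small $\delta_0>0$, then a large $\Lambda$, and then a large multiple $K$ of 12. Constants in $O(\cdot)$ do not depend on $K$.

*Scales.* Put $\eta=K^{-\epsilon}$. For $k\ge K$, define
$$b_k=k^{-1/2-\epsilon},\qquad t_k=\eta-k^{-\epsilon},\qquad\kappa_k=\frac{b_k}{\bar\Delta_k},\qquad\pi_k=(\Lambda+\eta2^{K-k})\frac{b_k^2}{\bar\Delta_k}.$$
Then $\kappa_k\asymp k^{-4\epsilon}$, $t_k$ increases from 0, and $\pi_k$ decreases. We describe the run by variables $p_k,q_k\in R^2$ and $\sigma_k\in R$ through
$$x_k=(u_k,\ b_kp_k-v_k\nu),\qquad g_k=(-\pi_k+t_kb_k\nu^Tq_k,\ b_kq_k),\tag{5.1}$$
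$$u_{k+1}-u_k=\sigma_k\bar\Delta_k,\qquad v_{k+1}-v_k=\tfrac12(t_k+t_{k+1})\sigma_k\bar\Delta_k,\qquad v_K=0.$$
We choose the $q_k$, and the algorithm determines $\sigma_k$ and $p_{k+1}$. The aim is to keep $(p_k,q_k,\sigma_k)$ near $(P_k,Q_k,\sqrt m)$.

At iteration $k$, set
$$\Phi=\begin{pmatrix}1&0\\-t_k\nu&\kappa_kI\end{pmatrix},\qquad\Psi=\kappa_k\Phi^{-T}=\begin{pmatrix}\kappa_k&t_k\nu^T\\0&I\end{pmatrix}.$$
Rescale steps, gradients and matrices by $s=\bar\Delta_k\Phi\hat s$, $g=b_k\Psi\hat g$ and $\hat B=\Phi^TB\Phi/\kappa_k^2$. The BFGS update commutes with this rescaling. The basic matrix becomes $\hat\gamma\Phi^T\Phi$, where $\hat\gamma=\hat s_{k-1}^T\hat y_{k-1}/\|\Phi\hat s_{k-1}\|^2$. With $W=A_kA_k^T$, problem (2.1) becomes
$$\min\ \hat g^T\hat s+\tfrac12\hat s^T\hat B\hat s\qquad\text{s.t. }\hat s^T\Phi^TW^{-1}\Phi\hat s\le1.\tag{5.2}$$

We use the following observation repeatedly.

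**(T)** Consider limiting data with $\kappa_k=t_k=0$, $W=\mathrm{diag}(N,W')\succ0$, and $\hat B\succeq0$ with positive definite transversal block. Let $\hat s=(\sqrt N,d)$ make the transversal part of $\hat g+\hat B\hat s$ vanish, and suppose that its axial part is negative. Then $\hat s$ satisfies the KKT equations of (5.2) with a positive multiplier. These equations are nonsingular: the constraint fixes the axial step, the transversal equation fixes $d$, and the axial equation fixes the multiplier. So the solution extends smoothly to nearby data, and it is the unique minimizer when $\hat B\succ0$.

The same holds within a plane that contains the axis. In each use below, the sign condition holds for large $\Lambda$.

*One iteration near the cycle.* Let $k\ge K+m$. The state $S_k$ consists of $p_i,q_i$ for $k-m\le i\le k$ and $\sigma_i$ for $k-m\le i<k$. Let $\bar S_k$ be the state with entries $P_i,Q_i,\sqrt m$.

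Let the parameter vector $w_k$ consist of $\kappa_k$, $t_k$ and
$$\frac{b_i}{b_k}-1,\qquad\frac{\bar\Delta_i}{\bar\Delta_k}-1,\qquad\frac{t_i-t_k}{\kappa_k},\qquad\frac{\pi_i\bar\Delta_k}{b_k^2}-\Lambda\qquad(k-m\le i\le k+1).$$
The third expression is $O(k^{-1+3\epsilon})$, and $\epsilon\le1/6$. Direct calculation gives
$$w_k=O(\eta),\qquad w_{k+12}-w_k=O(1/k+\eta2^{K-k}).\tag{5.3}$$
By (5.1), the stored $\hat s_i$ and $\hat g_i$ are polynomials in $(S_k,w_k)$. At $w_k=0$ they are $(\sigma_i,p_{i+1}-p_i)$ and $(-\Lambda,q_i)$.

We shall enforce
$$y_i^Ts_{i+1}=0\qquad(i\in\mathcal E,\ i\ge K).\tag{5.4}$$
One of $k-m$ and $k-m+1$ lies in $\mathcal E$. Let $i$ be the first that does. Since $m\ge3$, pair $i+1$ is also stored. Compute $\hat B_k$ by using (2.2) for pairs $i,i+1$ and the ordinary update afterwards. This formula gives the true matrix whenever (5.4) holds.

We claim that the formula is smooth near $(\bar S_k,0)$. The denominator in the last term of (2.2) has the form
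$$\frac{\|\Psi\mathbf n'\|^2}{\hat\gamma\kappa_k^2}+\text{a smooth function}.$$
Here $\mathbf n'=\mathbf n$ if $i=k-m$, and otherwise $\mathbf n'=\mathbf n-\hat y_{i-1}(\hat s_{i-1}^T\mathbf n)/(\hat s_{i-1}^T\hat y_{i-1})$.

At $(\bar S_k,0)$, the axial part of $\mathbf n'$ is $D_i\wedge D_{i+1}\ne0$. Also $\mathbf n'$ is orthogonal to $\hat s_{k-m}$, whose axial part is nonzero. So $\mathbf n'$ has a nonzero transversal part, and $\Psi\mathbf n'\ne0$. The last term of (2.2) is therefore $\kappa_k^2$ times a smooth matrix. The first two terms have a positive definite transversal block, so the later updates have positive denominators. This proves the claim.

At $(\bar S_k,0)$ we have $\hat B_k=\mathrm{diag}(0,C_k)$ by (B3). The matrix $W$ is smooth there and equals $\mathrm{diag}(m,W')$, with $W'\succ0$ because $Y_i,Y_{i+1}$ are independent. By (T), $(\sigma_k,p_{k+1})$ is a smooth function of $(S_k,w_k)$.

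When $w_k=0$, we have $\hat B_k=\mathrm{diag}(0,C(S_k))$ for a smooth matrix function $C$, and
$$\sigma_k=\sqrt m,\qquad p_{k+1}=p_k-C(S_k)^{-1}q_k.\tag{5.5}$$
If the stored pairs satisfy (5.4), then (B3) shows that (5.5) is the planar BFGS iteration of Section 4.

*Choosing the gradients.* For $k\in\mathcal E$, write $q_{k+1}=(1+c')Q_{k+1}+c''D_k$. By (4.1), the derivative of $\hat y_k^T\hat s_{k+1}$ with respect to $c''$ is $-\|D_k\|^2$ at the cycle. So (5.4) determines $c''$ smoothly and leaves $c'$ free. For $k\notin\mathcal E$, all of $q_{k+1}$ is free.

Now let $k$ be a multiple of 12. By Lemma 4.1(c), the free variables of the next period can be chosen as smooth functions of $(p_k,q_k,C(S_k))$ so that the planar iteration returns to $(P_0,Q_0,C_0)$. We take these functions to reproduce the cycle when started on it. Using the same functions for nonzero parameters defines a smooth map
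$$S_{k+12}=\mathcal F(S_k;w_k,\dots,w_{k+11}).$$

With zero parameters, all stored pairs satisfy (5.4) after $m$ steps. The next full period returns to the cycle, and $m$ further steps clear the memory. Thus an iterate of $\mathcal F(\cdot;0)$ is constant near its fixed point $\bar S_0$, and the derivative there is nilpotent. In a suitable norm, $\mathcal F$ is then a contraction near $\bar S_0$ with constant $2^{-13}$, for all small parameters.

Suppose that the state is within $O(\eta)$ of $\bar S_0$ at the first multiple $K'$ of 12 with $K'\ge K+m$, and that the variables from $K$ to $K'$ are within $O(\eta)$ of the cycle. The contraction and (5.3) then give, for all $k\ge K$,
$$(p_k,q_k,\sigma_k)=(P_k,Q_k,\sqrt m)+O(\eta)\quad\text{if }k\ge K',\qquad(p_k,q_k)=(P_k,Q_k)+O(\eta),\tag{5.6}$$
$$(p_{k+12},q_{k+12})-(p_k,q_k)=O(1/k+\eta2^{K-k}).\tag{5.7}$$
It is enough for this conclusion that $(p_k,q_k)$ and $\sigma_k$ reach such a neighborhood within a bounded number of further periods, so we may take $K'$ to be the first multiple of 12 with $K'\ge K+2m$. We now arrange this.

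*The first iterations.* Use the rescaling of iteration $K$ throughout, and write $\kappa=\kappa_K$ and $\Lambda'=\Lambda+\eta$. Put
$$\alpha_0=\frac{\delta_0^2e_1}{\sqrt{2m+1}+\sqrt{2m-1}},\qquad\alpha_1=\frac1{\sqrt{2m-1}+\sqrt{2m-3}}.$$
Choose
$$\hat g_k=\big(-\Lambda'-\alpha_1-\alpha_0-(K-3-k)\delta_1,\ 0\big)\qquad(k\le K-3),$$
$$\hat g_{K-2}=(-\Lambda'-\alpha_1,\ \delta_0Q_1),\qquad\hat g_{K-1}=(-\Lambda'-\alpha_1,\ \zeta Q_1),\qquad\hat g_K=(-\Lambda',\ Q_0).$$
The number $\zeta$ is fixed below, and $\delta_1>0$ is chosen after $K$.

For $k\le K-3$ the steps are axial. For $1\le k\le K-3$ the axial model curvature tends to zero with $\delta_1$, so these steps reach the boundary when $\delta_1$ is small. In particular $\hat s_{K-3}=(\sqrt{2m+1}+O(\eta),0)$. The next two iterations take place in the plane spanned by the axis and $Q_1$.

At iteration $K-2$, the axial updates leave the transversal block of the basic matrix unchanged. Hence $\hat B=\hat y_{K-3}\hat y_{K-3}^T/(\hat s_{K-3}^T\hat y_{K-3})+O(\kappa^2)$. By (T),
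$$\hat s_{K-2}=\big(\sqrt{2m-1},\ -\delta_0e_1Q_1/\|Q_1\|^2\big)+O(\eta).$$

At iteration $K-1$, (B1) gives $\hat B=\hat y_{K-2}\hat y_{K-2}^T/(\hat s_{K-2}^T\hat y_{K-2})+O(\kappa^2)$, uniformly for $|\zeta|\le\delta_0/2$. By (T), the transversal step has opposite signs at $\zeta=\pm\delta_0/2$. Choose $\zeta$ between these values so that $s_{K-1}$ is exactly axial. Then $y_{K-2}^Ts_{K-1}=0$ and $\hat B\hat s_{K-1}=O(\kappa^2)$.

To estimate $\zeta$, use the optimality condition $\lambda s=-W(g+Bs)$ at this iteration. The column $g$ and the two nearly transversal columns $y_{K-3},y_{K-2}$ show that the transversal part of $Wg$ is $3b_K\zeta Q_1+O(\kappa\|g\|)$. Since $\|g\|=b_KO(\kappa+|\zeta|)$, we obtain
$$\zeta=O(\kappa^2).\tag{5.8}$$
So the column $g$ is axial up to $O(\kappa)$, and (T) gives $\hat s_{K-1}=(\sqrt{2m-1}+O(\eta),0)$.

At iteration $K$, (B2) gives
$$\hat B=\mathrm{diag}(0,Q_1Q_1^T/e_1)+\frac{(\alpha_1,Q_0)(\alpha_1,Q_0)^T}{\alpha_1\sqrt{2m-1}}+O(\eta).$$
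Since $Q_1^TD_0=0$ and $Q_0^TD_0=-1$, (T) gives $\hat s_K=(\sqrt{2m-3},D_0)+O(\eta)$. Choose $x_0$ so that $p_K=P_0$.

We next show that $\hat B_k=\mathrm{diag}(0,C_k)+O(\eta)$ for $K<k\le K'$, as long as $q_k=Q_k+O(\eta)$ and (5.4) holds. There are three cases.

- Pair $K-2$ is still stored. By (B1) and (B2), the matrix after update $K$ is $\mathrm{diag}(0,Q_1Q_1^T/e_1+Y_0Y_0^T)+O(\eta)=\mathrm{diag}(0,C_1)+O(\eta)$. Later updates have denominators bounded away from zero.
- The oldest pair is $K-1$. Apply (B1) to pairs $K-1,K$ and (B2) to pair $K+1$.
- The oldest pair is at least $K$. The argument with (2.2) applies, since it needs only nonzero axial steps.

Thus (T) gives $p_{k+1}=P_{k+1}+O(\eta)$, with $\sigma_k$ between $\sqrt m-O(\eta)$ and $\sqrt{2m+1}$. Once $k\ge K+m$, it gives $\sigma_k=\sqrt m+O(\eta)$.

To enforce (5.4) when $k-1\in\mathcal E$, take $q_k=Q_k+c''D_{k-1}$. Then $\hat y_{k-1}^T\hat s_k=-c''\|D_{k-1}\|^2+O(\eta)$, uniformly for small $c''$, and this vanishes for some $c''=O(\eta)$. Otherwise take $q_k=Q_k$. This establishes (5.6) and (5.7).

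*Function values.* For $k\ge K$, put
$$F_k=\sum_{i\ge k}\tfrac12(\pi_i+\pi_{i+1})(u_{i+1}-u_i),\qquad f_k=F_k+b_k^2\tilde\psi_k,\qquad\tilde\psi_k=\psi_k+Q_k^T(p_k-P_k).$$
The terms of the series are $O(i^{-1-2\epsilon})$, so $f_k\to0$. For $k<K$, define $f_k$ backwards by requiring $G_{k,k+1}=G_{k+1,k}=\frac12s_k^Ty_k$.

*Convexity for $j,k\ge K$.* Let $j\ne k$, $i=\min(j,k)$ and $r=|k-j|/j$. By (5.1), $G_{jk}=T_1+T_2+T_3$, where
$$T_1=F_k-F_j+\pi_j(u_k-u_j)\ \ge\ c\,\eta2^{K-i}b_i^2,$$
$$T_2=b_j(\nu^Tq_j)\big(v_k-v_j-t_j(u_k-u_j)\big)\ \ge\ c\,j^\epsilon\min(r,1)^2,$$
$$T_3=b_k^2\tilde\psi_k-b_j^2\tilde\psi_j-b_jq_j^T(b_kp_k-b_jp_j).$$
Indeed, $T_1$ and $T_2$ are sums of positive terms, one for each step between $j$ and $k$. For $T_1$, keep the term of step $i$. For $T_2$, use Lemma 4.1(a) and the fact that, up to index $2j$, the increments of $t$ and $u$ are at least $cj^{-1-\epsilon}$ and $cj^{-\beta}$.

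Fix a small $r_0>0$. For large $K$ there are three cases.

- If $r\ge r_0$, then $T_3=O(b_K^2)$, so $G_{jk}\ge cj^\epsilon$.
- If $r<r_0$ and $j\not\equiv k\pmod{12}$, then $T_3\ge cb_j^2$ by (5.6) and Lemma 4.1(b). Also $\|g_j-g_k\|=O(b_j)$.
- If $r<r_0$ and $j\equiv k\pmod{12}$, then $T_3=b_j^2\big((Q_j-q_j)^T(p_k-p_j)+O(r)\big)$. By (5.6) and (5.7), both $T_3$ and $\|g_j-g_k\|^2$ are $b_j^2O(r+\eta^22^{K-i})$. This is $o(T_1+T_2)$ as $K\to\infty$, because $r\ge1/j$ gives $b_j^2r\le j^{-2\epsilon}r^2$.

This proves condition (i) of Lemma 3.4 for these indices. The first case also proves (iii).

*Convexity involving an earlier index.* The gradients are bounded, so it suffices to bound the remaining gaps below by a positive number, which may depend on $K$.

Gaps between adjacent indices are positive by definition. By (3.3), $G_{K-1,K-3}>0$ and
$$G_{K-3,K-1}/b_K^2=\tfrac12\big(\delta_0^2e_1-\alpha_0\sqrt{2m+1}\big)+O(\eta)>0.$$

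For $k\ge K$, let $\hat u=(u_k-u_K)/\bar\Delta_K$. The rescaled transversal part of $x_k-x_K$ is $O(1)-(v_k/b_K)\nu$, where $0\le v_k/b_K\le\eta\hat u/\kappa$. Using $T_1\ge0$, $0\le\psi_k\le2/5$ and (5.8), we get
$$G_{K-1,k}/b_K^2\ge\alpha_1\big(\tfrac12\sqrt{2m-1}+\hat u\big)-\tfrac25-O(\eta)(1+\hat u).$$
For $k>K$ the first term exceeds $1/2$. Hence $G_{K-1,k}\ge cb_K^2(1+\hat u)$ for all $k\ge K$, with $c$ independent of $\delta_0$.

Now apply (3.3) with middle index $K-1$. Since $\nu^TQ_1>0$, the gaps $G_{K-2,k}$ and $G_{K-3,k}$ are at least $G_{K-1,k}-b_K^2\big(O(\delta_0)+O(\eta)(1+\hat u)\big)$. So they are bounded below for small $\delta_0$.

In the other direction, let $j\ge K$. The step $s_{K-1}$ is axial, and the axial part of $g_j-g_K$ is nonnegative. So (3.3) gives $G_{j,K-1}\ge G_{K,K-1}\ge cb_K^2$, and then $G_{j,K-2}\ge(c-O(\delta_0))b_K^2$. In both directions, the constants multiplying $\delta_0$ do not depend on $\Lambda$.

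Finally, $s_i$ is axial for $i\le K-3$, and $y_i$ is axial for $i<K-3$. Their axial parts are positive. Each further backward use of (3.3) therefore adds only nonnegative terms. This completes the proof of (i).

*Conclusion.* We have $\|x_k\|\to\infty$, with limiting direction proportional to $(1,-\eta\nu)$. For $j\ge K$,
$$g_j^T(1,-\eta\nu)=-\pi_j-j^{-\epsilon}b_j\nu^Tq_j<0.$$
For $j<K$ the same sign follows from the definitions and (5.8). So (ii) holds, and Lemma 3.4 provides $f$.

By convexity, the actual reduction is at least $-g_{k+1}^Ts_k$. The predicted reduction is at most $-g_k^Ts_k$. So it suffices that $s_k^Ty_k\le(1-\bar\rho)(-g_k^Ts_k)$.

For $k<K-3$ this holds when $\delta_1$ is small. For $k\ge K-3$ and large $K$, we have $\hat s_k^T\hat y_k\le C$ and $-\hat g_k^T\hat s_k\ge\Lambda-C$, with $C$ independent of $\Lambda$. So it holds for large $\Lambda$. Every first trial step is accepted, and Algorithm 2.1 produces the constructed run. $\square$

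## 6 The Example for Exact Subspace Steps

We now prove Theorem 3.3. Put $N=m+2$, keep $\epsilon$, $\eta$ and $b_k$ from Section 5, and take $K$ large. For convenience, the first iterate has index $K-1$.

Start with an orthonormal basis $n_K,\dots,n_{K+N-1},d_K$ of $R^{N+1}$. With $\theta_k=k^{-1-\epsilon}$, define
$$n_{k+N}=n_k\cos\theta_k+d_k\sin\theta_k,\qquad d_{k+1}=d_k\cos\theta_k-n_k\sin\theta_k.$$
Then $n_k,\dots,n_{k+N-1},d_k$ is orthonormal for every $k\ge K$. For these $k$, set
$$g_k=b_kn_k,\qquad s_k=k^{-\beta}d_k-Nb_kn_k,\qquad f_k=\sum_{i\ge k}b_i^2.$$
Also set $g_{K-1}=-4d_K$, $s_{K-1}=d_K$ and $f_{K-1}=f_K+2$.

*The subspace conditions.* By orthonormality, $g_{k+1}$ is orthogonal to every $g_i$ and $s_i$ with $k-m\le i\le k$. Hence $g_{k+1}\perp\mathbf L(A_k)$.

For $k>K$, the vector $n_{k-1}=(g_k-y_{k-1})/b_{k-1}$ is a combination of columns of $A_k$ with bounded coefficients. Using the column $s_{k-1}$, the same is true of $d_{k-1}$, and hence of $d_k$. So $s_k=A_kz_k$ with $\|z_k\|=O(k^{-\beta})$. The first two steps also lie in their subspaces.

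*Convexity.* For $i,j\ge K$, let $\Theta$ be the sum of $\theta_l$ over $\min(i,j)\le l<\max(i,j)$. Let $\Theta_{ji}$ be the part of this sum with $l\equiv j\pmod N$. Expanding the product of the rotations gives
$$n_j^Tn_i=\mathbf 1_{i\equiv j}+O(\Theta^2),\qquad n_j^Td_i=\mathrm{sign}(j-i)\,\Theta_{ji}+O(\Theta^2).$$
Both errors vanish if $0\le j-i<N$. Otherwise $\Theta=O(\Theta_{ji})$ and $\Theta=O(\eta)$.

Therefore $G_{jk}=T+T'$, where the sums below run over $\min(j,k)\le i<\max(j,k)$:
$$T=(1+O(\eta))\,b_j\sum_ii^{-\beta}\Theta_{ji},\qquad T'=\mathrm{sign}(k-j)\sum_i\big(Nb_jb_i\mathbf 1_{i\equiv j}-b_i^2\big).$$
Let $r=|k-j|/j$. We always have $T\ge0$, and $T\ge cj^\epsilon\min(r,1)^2$ when $|k-j|\ge N$.

If $r>1/2$, then $T'\ge-O(1)$, so $G_{jk}\ge cj^\epsilon$.

If $r\le1/2$, let $\iota\in\{0,\dots,N-1\}$ be the residue of $j-k$ modulo $N$. Then
$$T'=\iota b_j^2+O(j^{-2\epsilon}r^2),\qquad\|g_j-g_k\|^2=b_j^2\,O(\iota+r^2).$$
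The error in $T'$ is absorbed by $T$ if $|k-j|\ge N$, and by $\iota b_j^2$ otherwise.

For the first index, $d_K^Ts_i>0$ for all $i$. Hence $G_{K-1,k}\ge2-f_K\ge1$ and $G_{j,K-1}\ge2-b_j\ge1$. This proves (i) and (iii) of Lemma 3.4.

The vectors $d_k$ converge to some $d$ with $n_j^Td<0$ and $d_K^Td>0$. Since $b_k=o(k^{-\beta})$, we have $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$. This proves (ii).

*Conclusion.* Renumber the iterates from zero. Multiply the points and gradients by a small $\lambda>0$, and the values by $\lambda^2$. This preserves the hypotheses of Lemma 3.4 and ensures $\|z_k\|<\bar\Delta_k$ for all $k$.

Apply the lemma. We have $s_k\in\mathbf L(A_k)$, $g_{k+1}\perp\mathbf L(A_k)$ and $\nabla^2f(x_{k+1})\succ0$. So $x_{k+1}$ is the unique minimizer of $f$ on $x_k+\mathbf L(A_k)$, and it lies within the trust region. $\square$

## 7 Conclusions

With a constant radius reset and $m\ge3$, the conclusion $g_k\to0$ of [1] cannot be improved to convergence of the values to the minimum. This covers the memory sizes 3 to 8 recommended there. Among the power rules for the radius, the guarantee holds exactly for $1/2\le\beta\le1$. Exact minimization in the subspace has the same range for every $m\ge1$.

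The examples are tailored to the parameters and the starting point, and we make no claim about typical runs. Their level sets are unbounded, as they must be. Theorem 3.2 leaves open the cases $m\le2$ and $n=2$, the second model of [1], and a fixed number of extra inner iterations in each subspace.
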